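\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\res}{res}

\title{\bf Min-Max Optimization under Unknown Delays:\\ The Median Is the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An asynchronous min-max solver may receive gradients without knowing where they were computed. In this model, Adibi, Mitra, and Hassani proved that delayed extra-gradient has duality gap $O(\sqrt{\tau_{\max}/T})$ after $T$ rounds, where $\tau_{\max}$ bounds all delays. Later $O(1/T)$ guarantees rely on timestamps or on a uniform delay bound. We show that neither is needed. We give a deterministic algorithm that solves smooth convex-concave problems to accuracy $\epsilon$ in $O((1+\tau)/\epsilon)$ rounds whenever a fixed fraction, larger than one half, of the delays are at most $\tau$. The algorithm does not know $\tau$, and the remaining answers may be arbitrary. The fraction one half is sharp: below it, no deterministic algorithm without timestamps can guarantee convergence, even if $\tau=0$ and every answer is an exact past gradient. We also obtain a linear rate for strongly convex-strongly concave functions. Finally, we prove that the square-root rate of delayed extra-gradient cannot be improved by any choice of its step-size, which answers a question of Adibi, Mitra, and Hassani.
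\end{abstract}

\section{Introduction}
Saddle-point problems from games and robust learning are often solved on distributed systems, where gradients arrive late. Adibi, Mitra, and Hassani~\cite{amh} studied a model in which round $k$ supplies the gradient at a point that is $\tau_k\le\tau_{\max}$ rounds old. For smooth convex-concave functions on a bounded domain, they proved that delayed extra-gradient (\texttt{DEG}) has duality gap $O(\sqrt{\tau_{\max}/T})$, and they asked whether the loss of the usual $1/T$ rate is real. Other algorithms have since recovered that rate. For a fixed, known delay $\tau$, Censor and Shehu~\cite{cs} showed that $\Theta(\tau/T)$ is the minimax rate for monotone variational inequalities. Esposito et al.~\cite{esposito} allow unknown, varying delays when each gradient arrives once with its timestamp, and their rate scales with the largest number of outstanding gradients. Fast rates under bounded delays are also known for co-coercive operators~\cite{nt} and for bilinear games~\cite{faa}. In stochastic minimization, the maximum delay has been replaced by the average delay~\cite{cohen} and by any quantile~\cite{attia}, using methods that are told where or when each gradient was computed. A known bound $\tau_{\max}$ can stand in for timestamps, since one can repeat every query $\tau_{\max}+1$ times. This paper determines what is possible when neither is available.

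\subsection{Summary of Main Results}
$\bullet$ We first settle the question about \texttt{DEG}. For every $\tau_{\max}\ge2$ and every step-size, there is a two-dimensional instance on which its gap is $\Omega(\sqrt{\tau_{\max}/T})$; see Theorem~\ref{thm:deg}.

$\bullet$ Our main result, Theorem~\ref{thm:main}, concerns a new algorithm, Rewinding Extra-Gradient (\texttt{REG}). Fix $\sigma>0$, and suppose that a fraction $\frac12+\sigma$ of the delays are at most $\tau$. Then the last iterate of \texttt{REG} has accuracy $\epsilon$ after $O_\sigma((1+\tau)/\epsilon)$ rounds. \emph{The algorithm uses no timestamps and does not know $\tau$.} Coordinates may be delayed separately, the remaining answers may be arbitrary, and neither the gradients nor the domain need be bounded. In its dependence on $\tau$ and $\epsilon$, the bound matches the lower bound of~\cite{cs} for a fixed, known delay.

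$\bullet$ The median is the exact threshold. If only a fraction $\frac12-\sigma$ of the delays are guaranteed to be zero, every deterministic algorithm has worst-case gap $\Omega(\sigma^4)$ for all $T$; see Theorem~\ref{thm:median}. With timestamps, the same delays permit an $O(1/T)$ rate.

$\bullet$ For strongly convex-strongly concave (SC-SC) functions with condition number $\kappa$, \texttt{REG} needs $O_\sigma((1+\tau)\kappa\log(1/\epsilon))$ rounds; see Theorem~\ref{thm:scsc}.

Table~\ref{tab} compares these results with the closest earlier ones.

\begin{table}[t]
\centering\small
\caption{Rounds needed for accuracy $\epsilon$ on smooth convex-concave problems. Problem constants and the dependence on $\sigma$ are hidden.}
\label{tab}
\begin{tabular}{l|lll}
\hline
Algorithm & Condition on delays & Must be given & Rounds\\
\hline\hline
\texttt{DEG} (\cite{amh}, Thm.~\ref{thm:deg}) & all $\le\tau_{\max}$ & $\tau_{\max}$ & $\Theta(\tau_{\max}/\epsilon^2)$\\
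Spaced methods \cite{cs} & all equal to $\tau$ & $\tau$ & $\Theta((1+\tau)/\epsilon)$\\
\texttt{MAO-OMD} \cite{esposito} & at most $s$ outstanding & timestamps & $O((1+s)/\epsilon)$\\
\hline
\texttt{REG} (Thm.~\ref{thm:main}) & fraction $\frac12+\sigma$ are $\le\tau$ & $\sigma$ & $O((1+\tau)/\epsilon)$\\
Any deterministic (Thm.~\ref{thm:median}) & fraction $\frac12-\sigma$ are $0$ & (no timestamps) & no finite bound\\
\hline
\end{tabular}
\end{table}

\section{Problem Setting}
\textbf{The min-max problem.} Let $\Z=\mathcal X\times\mathcal Y$ be a product of nonempty closed convex subsets of Euclidean spaces, and let $f$ be continuously differentiable and convex-concave on $\Z$. We wish to solve $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$. For $z=(x,y)$, write $\Phi(z)=(\nabla_xf(x,y),-\nabla_yf(x,y))$. Let $\Pi$ be the Euclidean projection onto $\Z$, let $\mathcal N(z)$ be the normal cone of $\Z$ at $z$, and let $[n]=\{1,\dots,n\}$.

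\begin{Assumption}\label{ass:f}
A saddle point $z^*$ exists. For some $L>0$ and $\mu\in[0,L]$, and all $z,z'\in\Z$,
\[
\|\Phi(z)-\Phi(z')\|\le L\|z-z'\|,\qquad \ip{\Phi(z)-\Phi(z')}{z-z'}\ge\mu\|z-z'\|^2 .
\]
\end{Assumption}

The second inequality holds with $\mu=0$ for every convex-concave $f$, and with $\mu>0$ when $f$ is $\mu$-SC-SC. The smoothness assumption of~\cite{amh} implies the first, with twice their constant. We measure accuracy by the duality gap and the residual,
\[
\gap(z)=\sup_{y'\in\mathcal Y}f(x,y')-\inf_{x'\in\mathcal X}f(x',y),\qquad
\res(z)=\min_{n\in\mathcal N(z)}\|\Phi(z)+n\| .
\]
For every $z'=(x',y')\in\Z$, convexity and concavity give
\begin{equation}\label{eq:gapres}
f(x,y')-f(x',y)\le\ip{\Phi(z)}{z-z'}\le\res(z)\,\|z-z'\| .
\end{equation}
Hence $\gap(z)\le D\res(z)$ when $\Z$ has diameter $D$.

\textbf{The delay model.} In round $k$, the algorithm chooses a query $w_k\in\Z$ from the earlier answers, and then receives an answer $g_k$. As in~\cite{amh}, the basic case is
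\begin{equation}\label{eq:delay}
g_k=\Phi(w_{k-\tau_k}),\qquad 0\le\tau_k<k .
\end{equation}
The algorithm does not see $\tau_k$. Our negative results hold under~\eqref{eq:delay}. Our positive results need less.

For an integer $\tau\ge0$, call round $k$ \emph{$\tau$-timely} if each coordinate of $g_k$ equals the corresponding coordinate of $\Phi$ at some point of $\Z$ whose entries are copied from the queries $w_t$, $\max\{1,k-\tau\}\le t\le k$. Different coordinates and entries may use different $t$. This covers~\eqref{eq:delay} with $\tau_k\le\tau$, separate delays for the two players, and inconsistent reads. We use only one consequence: if these queries all coincide, then $g_k=\Phi(w_k)$.

\begin{Assumption}\label{ass:delay}
At least $(\frac12+\sigma)T$ of the first $T$ rounds are $\tau$-timely, where $\sigma\in(0,\frac12]$.
\end{Assumption}

The other rounds can occur at any time, and their answers can be arbitrary vectors.

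\subsection{Tightness of the Rate of Delayed Extra-Gradient}
With step-size $\alpha$ and delays $\tau_k,\hat\tau_k\le\tau_{\max}$, \texttt{DEG} computes
\[
\hat z_k=\Pi\big(z_k-\alpha\Phi(z_{k-\tau_k})\big),\qquad
z_{k+1}=\Pi\big(z_k-\alpha\Phi(\hat z_{k-\hat\tau_k})\big),
\]
and returns $\bar z_T=\frac1T\sum_{k\in[T]}\hat z_k$. In this subsection, $\Z=[-1,3]\times[-3,3]$ and $z_1=(1,0)$. On a bilinear problem, delays make the iterates spiral outward. Only one wall of this box pushes them back, and that biases the average.

\begin{lemma}\label{lem:spiral}
Let $m\ge3$ be an integer, $f=\omega xy$ with $\omega>0$, and $\tau_k=\hat\tau_k=(k-1)\bmod m$. Put $\eta=m\alpha\omega$ and $n=\lfloor T/m\rfloor$. If $\eta\le1/100$ and $n\eta^2\ge42$, then $\gap(\bar z_T)\ge\omega\eta/28$.
\end{lemma}
\begin{proof}
Write $\zeta_b=(X_b,Y_b)=z_{bm+1}$ and $\hat\zeta_b=(\hat X_b,\hat Y_b)=\hat z_{bm+1}$ for $b\ge0$. On a box, $m$ projected steps along the same vector equal one projected step that is $m$ times as long. Thus
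\[
\zeta_{b+1}=\Pi(\zeta_b'),\qquad \zeta_b'=\zeta_b+\eta(-\hat Y_b,\hat X_b),\qquad
\|\hat\zeta_b-\zeta_b\|\le\tfrac\eta3\|\zeta_b\| .
\]
So $\|\zeta_b'\|$ differs from $\sqrt{1+\eta^2}\,\|\zeta_b\|$ by at most $\eta^2\|\zeta_b\|/3$, and we have
\begin{equation}\label{eq:growth}
(1+\eta^2/7)\|\zeta_b\|\le\|\zeta_b'\|\le(1+\eta^2)\|\zeta_b\|,\qquad
\|\zeta_b'-\zeta_b\|\le1.01\,\eta\|\zeta_b\| .
\end{equation}
Also $\|\zeta_{b+1}\|\le\|\zeta_b'\|$, because $0\in\Z$.

We claim that $1\le\|\zeta_b\|\le2$ for all $b$. Suppose this holds up to index $b$. In each block so far, all computed points lie within $0.03$ of the starting point of the block, so only the constraint $x\ge-1$ can be active. Either $\zeta_{b+1}=\zeta_b'$ or $X_{b+1}=-1$, and in both cases $\|\zeta_{b+1}\|\ge1$. Next, $X_{b+1}=X_b-\lambda\eta\hat Y_b$ for some $\lambda\in[0,1]$, and we can take $\lambda=1$ unless $X_b\le-0.97$. Therefore
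\[
X_bY_{b+1}-Y_bX_{b+1}=\eta(X_b\hat X_b+\lambda Y_b\hat Y_b)\ge\eta\,(X_b^2+\lambda Y_b^2-4\eta/3)\ge0.9\,\eta .
\]
Together with~\eqref{eq:growth}, this shows that the polar angle increases by an amount in $[\eta/5,2\eta]$ at this step and at each earlier one. Hence any $\lceil10\pi/\eta\rceil\le32/\eta$ consecutive steps contain an iterate whose angle is within $\eta$ of $\pi$ modulo $2\pi$. Since $x\ge-1$, such an iterate has norm at most $1/\cos\eta$. Now $\zeta_{b+1}$ comes at most $32/\eta$ steps after such an iterate or after $\zeta_0$. So $\|\zeta_{b+1}\|\le e^{32\eta}/\cos\eta<2$, which proves the claim.

Let $\xi_b=\|\zeta_{b+1}-\zeta_b'\|=X_{b+1}-X_b+\eta\hat Y_b$. By~\eqref{eq:growth}, $\xi_b\ge\eta^2/7+\|\zeta_b\|-\|\zeta_{b+1}\|$. Summing over $0\le b<n$ gives $\eta\sum_b\hat Y_b\ge n\eta^2/7-2$. Since $y$ is never clipped, $\hat y_{bm+1+l}=\hat Y_b+\frac lm(Y_{b+1}-Y_b)$ for $0\le l<m$. The last, incomplete block contributes at least $-3m$ to $\sum_k\hat y_k$. Consequently,
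\[
\sum_{k\in[T]}\hat y_k\ge m\sum_{b<n}\hat Y_b+\frac{m-1}2Y_n-3m
\ge m\Big(\frac{n\eta}7-\frac3\eta\Big)\ge\frac{mn\eta}{14}\ge\frac{T\eta}{28}.
\]
Finally, $\gap(\bar z_T)\ge f(\bar x_T,0)-f(-1,\bar y_T)=\omega\bar y_T$.
\end{proof}

\begin{theorem}\label{thm:deg}
Let $\tau_{\max}\ge2$, $T\ge10^6(\tau_{\max}+1)$, and $\alpha>0$. There are a convex-concave $f$ on $\Z$, with $L=1$ and $\|\Phi\|\le5$, and delays at most $\tau_{\max}$, for which \texttt{DEG} satisfies
\[
\gap(\bar z_T)\ge\frac1{2000}\sqrt{\frac{\tau_{\max}+1}{T}} .
\]
\end{theorem}
\begin{proof}
Put $\bar m=\tau_{\max}+1$ and $\beta=\sqrt{\bar m/T}\le10^{-3}$. There are four cases.

(i) If $\bar m\alpha\le10\beta$, take $f=\beta x/10$. As $\alpha T\beta/10\le1$, every $\hat x_k$ is nonnegative. The gap is at least $\beta/10$.

(ii) If $10\beta<\bar m\alpha\le1/100$, apply Lemma~\ref{lem:spiral} with $m=\bar m$ and $\omega=1$. Here $n\ge1/(2\beta^2)$, so $n\eta^2\ge50$. The gap is at least $10\beta/28$.

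(iii) If $\bar m\alpha>1/100$ and $\alpha<2$, let $m\ge3$ be the least integer with $m\alpha\ge1/100$. Then $m\le\bar m$ and $m\alpha\le6$. Apply Lemma~\ref{lem:spiral} with $\omega=1/(100m\alpha)\in[1/600,1]$, so that $\eta=1/100$ and $n\ge10^6$. The gap is at least $1/(600\cdot2800)\ge\beta/2000$.

(iv) If $\alpha\ge2$, take $f=x^2/2$ with no delays. Then $x_k=3$ for $k\ge2$ and $\hat x_k=-1$ for all $k$. The gap is $1/2$.
\end{proof}

Thus the dependence on $\tau_{\max}$ and $T$ in~\cite[Theorem 1]{amh} is tight for \texttt{DEG}, and an improvement requires changing the algorithm.

\section{Analysis of Rewinding Extra-Gradient for Convex-Concave Functions}
Our algorithm is built on anchored extra-gradient~\cite{eag}. We use the fast variant of Lee and Kim~\cite{feg}, its constrained form due to Cai, Oikonomou, and Zheng~\cite{coz}, and the weights of Yoon and Ryu~\cite{flock} when $\mu>0$. We also project the midpoint, so that all queries are feasible.

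Fix $z_0\in\Z$ and an integer $N\ge1$, and let $R=\|z_0-z^*\|$. Put $\rho=1+2\mu/L$, $A_0=0$, $A_i=1+\rho A_{i-1}$, and $r_0=0$. Given \emph{arbitrary} vectors $v_1,\dots,v_{2N}$, define for $i\in[N]$
\begin{equation}\label{eq:chain}
\begin{aligned}
b_i&=z_{i-1}+\frac{z_0-z_{i-1}}{A_i}, &\qquad
\hat z_i&=\Pi\Big(b_i-\frac{A_{i-1}}{A_i}\,r_{i-1}\Big),\\
z_i&=\Pi\Big(b_i-\frac{v_{2i-1}}L\Big), &
r_i&=b_i-z_i+\frac{v_{2i}-v_{2i-1}}L .
\end{aligned}
\end{equation}
List the points as $p_{2i-1}=\hat z_i$ and $p_{2i}=z_i$. The point $p_j$ depends only on $v_1,\dots,v_{j-1}$. Without delays, one would take $v_j=\Phi(p_j)$. These values would pass the following two tests at every even position $j$:
\begin{align}
\|v_j-v_{j-1}\|&\le L\|p_j-p_{j-1}\|,\label{eq:L}\\
\ip{v_j-v_{j-2}}{p_j-p_{j-2}}&\ge\mu\|p_j-p_{j-2}\|^2\qquad(\text{required only for }j\ge4).\label{eq:M}
\end{align}

\textbf{Key Idea and Plan of the Analysis.} Repetition cannot make every $v_j$ correct, because a single burst of stale answers can cover all repetitions of a query. However, this is not necessary. Lemma~\ref{lem:cert} shows that it suffices for the tests to pass and for \emph{the last value alone} to be correct. Each test compares just two answers, so a failed test identifies a pair that contains a wrong one. Removing such pairs preserves a majority of correct answers (Lemma~\ref{lem:major}). Finally, the query changes rarely enough that most timely answers are correct (Lemma~\ref{lem:wrong}).

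Algorithm~\ref{alg} keeps a pointer $j$, and for each position $l$ a value $v_l$ and a count $c_l$ of the answers that support it. The pointer advances when its count reaches a quota, and rewinds when an earlier count is exhausted. Quotas grow with time, so $\tau$ need not be known. Even positions have larger quotas, which pays for the answers lost in a rewind. Pairwise cancellation comes from the majority vote of Boyer and Moore~\cite{bm}, and rewinding from noisy search and interactive coding~\cite{frpu,schulman}.

\begin{algorithm}[t]
\caption{Rewinding Extra-Gradient (\texttt{REG})}\label{alg}
\begin{algorithmic}[1]
\Require $z_0\in\Z$; constants $L,\mu$; chain length $N$; margin $\sigma\in(0,\frac12]$.
\State Let $K=\lceil1/\sigma\rceil$, $\theta=\sigma/(8KN)$, and $m_k=\lceil\theta k\rceil$. Set $j\gets1$, $m\gets1$, and all $c_l\gets0$.
\For{$k=1,2,\dots$}
\State Query $w_k=p_j$, given by~\eqref{eq:chain}, and receive $g_k$. If $c_j=0$, set $v_j\gets g_k$.
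\If{$g_k\ne v_j$} $c_j\gets c_j-1$
\ElsIf{$j$ is even and~\eqref{eq:L} fails} $c_{j-1}\gets c_{j-1}-1$
\ElsIf{$j\ge4$ is even and~\eqref{eq:M} fails} $c_{j-2}\gets c_{j-2}-1$
\Else{} $c_j\gets c_j+1$
\EndIf
\If{$c_l=0$ for some $l<j$}\Comment{rewind}
\State $c_{j-1}\gets0$;\quad $j\gets\max\{j-2,1\}$;\quad $m\gets m_k$
\EndIf
\If{($j$ is odd and $c_j\ge m$) or ($j<2N$ is even and $c_j\ge Km_k$)}\Comment{advance}
\State $j\gets j+1$;\quad $m\gets m_k$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We prove the lemmas for all $\mu\ge0$. The first uses the potential function of~\cite{feg,coz,flock}. We give the proof to show that it applies to incorrect values.

\begin{lemma}\label{lem:cert}
Let Assumption~\ref{ass:f} hold. Suppose that~\eqref{eq:L} and~\eqref{eq:M} hold at all even $j\le2N$, and that $v_{2N}=\Phi(z_N)$. Then
\[
\mu\|z_N-z^*\|\le\res(z_N)\le\frac{LR}{A_N}\Big(1+\sqrt{1+2\mu A_N/L}\Big).
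\]
\end{lemma}
\begin{proof}
Let $\nu=\mu/L$, $d_i=z_0-z_i$, and
\[
V_i=\ip{r_i}{d_i}+\nu\|d_i\|^2-\tfrac12A_i\|r_i\|^2 .
\]
Then $V_0=0$, and we show by induction that $V_i\ge0$. Fix $i\in[N]$. Write $A=A_i$, $\gamma=1-1/A$, and $a=A_{i-1}/A=\gamma/\rho$. Write also $(r,d)=(r_{i-1},d_{i-1})$, $(r',d')=(r_i,d_i)$, and $h=b_i-z_i=d'-\gamma d$. Direct expansion gives
\begin{equation}\label{eq:id}
\begin{gathered}
d'-Ah=(A-1)(d-d')=\gamma d-A\gamma h,\\
\|d'\|^2+(A-1)\|d-d'\|^2=\gamma\|d\|^2+A\|h\|^2 .
\end{gathered}
\end{equation}
By~\eqref{eq:L} and non-expansiveness of $\Pi$, we have $\|r'-h\|\le\|z_i-\hat z_i\|\le\|h-ar\|$. Squaring gives
\begin{equation}\label{eq:a}
\|r'\|^2\le a^2\|r\|^2+2\ip{r'-ar}{h}.
\end{equation}
By~\eqref{eq:chain}, $Lr_i-v_{2i}\in\mathcal N(z_i)$. Normal cones are monotone, so~\eqref{eq:M} yields
\begin{equation}\label{eq:b}
(A-1)\ip{r'-r}{d-d'}\ge(A-1)\nu\|d-d'\|^2 .
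\end{equation}
For $i=1$, this holds because $A=1$. We now apply~\eqref{eq:a}, and then~\eqref{eq:b} with~\eqref{eq:id}:
\begin{align*}
V_i&\ge\ip{r'}{d'-Ah}+\nu\|d'\|^2+Aa\ip rh-\tfrac12Aa^2\|r\|^2\\
&\ge\gamma\ip rd+\gamma\nu\|d\|^2+A\nu\|h\|^2-A(\gamma-a)\ip rh-\tfrac12Aa^2\|r\|^2\\
&=\gamma V_{i-1}+A\nu\|h-ar\|^2\ \ge\ 0 .
\end{align*}
The equality uses $\gamma-a=2\nu a$ and $A\rho a^2=\gamma A_{i-1}$.

Let $e=z_N-z^*$. Since $-\Phi(z^*)\in\mathcal N(z^*)$, every $u\in\Phi(z_N)+\mathcal N(z_N)$ satisfies $\ip ue\ge\mu\|e\|^2$. This gives the first inequality of the lemma. As $v_{2N}=\Phi(z_N)$, we may take $u=Lr_N$. Hence $\res(z_N)\le L\|r_N\|$ and $\ip{r_N}e\ge\nu\|e\|^2$. The latter implies $\|r_N-2\nu e\|\le\|r_N\|$. Substituting $d_N=(z_0-z^*)-e$ into $V_N\ge0$, we obtain
\[
\tfrac12A_N\|r_N\|^2\le\ip{r_N-2\nu e}{z_0-z^*}+\nu R^2\le R\|r_N\|+\nu R^2 .
\]
Solving this quadratic inequality completes the proof.
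\end{proof}

Call round $k$ \emph{wrong} if $g_k\ne\Phi(w_k)$, and let $W$ be the number of wrong rounds in $[T]$.

\begin{lemma}\label{lem:major}
Let Assumption~\ref{ass:f} hold, and suppose $2W<(1-\frac34\sigma)T-2KN$. Then, after round $T$ of \texttt{REG}, we have $j=2N$, and the values $v_1,\dots,v_{2N}$ satisfy the hypotheses of Lemma~\ref{lem:cert}.
\end{lemma}
\begin{proof}
\emph{Invariants.} Between rounds, the following statements hold.
\begin{itemize}
\item[(a)] $c_l\ge1$ for $l<j$, $c_j\ge0$, and $c_l=0$ for $l>j$.
\item[(b)] The tests pass at every even position $l$ with $c_l\ge1$.
\end{itemize}
We check them by induction. A value $v_l$ is overwritten only when $j=l$ and $c_l=0$, and then all higher counts vanish. So $v_1,\dots,v_l$ and $p_1,\dots,p_l$ stay fixed while $c_l\ge1$. An even count becomes positive only if the tests pass, which gives (b). By (b), a count below the pointer can decrease only when $j$ is even and $c_j=0$. A rewind therefore restores (a). An advance preserves (a), since quotas are positive.

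\emph{Classifying the rounds.} A round that increments $c_l$ is \emph{stored} at position $l$. While it remains stored, its query is $p_l$ and its answer is $v_l$. A round that decrements $c_l$ is \emph{paired} with one round stored at $l$, which ceases to be stored. The rounds removed by setting $c_{j-1}\gets0$ in a rewind are \emph{discarded}. Thus $c_l$ is always the number of rounds stored at $l$. The two rounds of a pair either give different answers to one query, or violate an inequality of Assumption~\ref{ass:f}. So every pair contains a wrong round. If there are $P$ pairs and $Q$ discarded rounds after round $T$, then
\begin{equation}\label{eq:count}
T=2P+Q+\sum_{l<2N}c_l+c_{2N}.
\end{equation}

\emph{Stored rounds.} The pointer enters an odd position with count zero, and leaves as soon as the count reaches $m\le m_T$. If round $k$ starts at an even position $j<2N$, then either $c_j=0$ or the advance condition failed there in round $k-1$. In both cases $c_j<Km_k$. So every count other than $c_{2N}$ is at most $Km_T$, and
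\[
\sum_{l<2N}c_l\le2KN(\theta T+1)=\sigma T/4+2KN .
\]

\emph{Discarded rounds.} A rewind from $j$ discards something only if $j\ge4$ and $c_{j-2}$ has just reached zero. Consider the last advance from $j-2$ before this rewind, say in round $k$. At that time $c_{j-2}\ge Km_k$. Position $j-1$ then received exactly $m_k$ as its count, and has not been revisited. So at most $m_k$ rounds are discarded. Meanwhile, at least $Km_k$ rounds stored at $j-2$ have been paired, since even counts decrease only by pairing. Different rewinds involve different positions or disjoint time intervals, and hence different pairs. Therefore $Q\le P/K\le\sigma T/2$.

\emph{Conclusion.} By~\eqref{eq:count},
\[
2P+c_{2N}\ge(1-\tfrac34\sigma)T-2KN>2W .
\]
If no correct round were stored at $2N$, we would have $W\ge P+c_{2N}$, a contradiction. Hence $c_{2N}\ge1$ and $v_{2N}=\Phi(p_{2N})$. Invariants (a) and (b) give the remaining claims.
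\end{proof}

\begin{lemma}\label{lem:wrong}
Under Assumption~\ref{ass:delay}, \texttt{REG} satisfies
\[
W\le\big(\tfrac12-\tfrac78\sigma\big)T+56\,KN\tau\,\sigma^{-1}\ln(8/\sigma).
\]
\end{lemma}
\begin{proof}
Let $t_0=\sigma T/8$ and $\Lambda=\theta^{-1}\ln(8/\sigma)$, so that $\Lambda\ge32N$. We bound the number $S$ of advances and rewinds made in the rounds of $(t_0,T]$.

A \emph{visit} is a maximal run of consecutive rounds that query an odd position. A visit starting in round $s\ge2$ has quota $m_{s-1}\ge\theta(s-1)$. It lasts at least that many rounds, and is followed by a round at an even position. So the next visit starts no earlier than round $s+\theta(s-1)+1\ge(1+\theta)s$. This last bound also holds for $s=1$. Hence the number $q$ of visits that start in $(t_0,T]$ satisfies
\[
q\le1+\frac{\ln(T/t_0)}{\ln(1+\theta)}\le1+2\Lambda .
\]
An advance from an odd position ends a visit, and an advance from an even position starts one in the next round. So $(t_0,T]$ contains at most $q+1$ advances of each kind. The integer $\lfloor j/2\rfloor\in[0,N]$ falls by one at each rewind, rises by one at each advance from an odd position, and is otherwise unchanged. So there are at most $N+q+1$ rewinds. Altogether, $S+1\le N+7+6\Lambda\le7\Lambda$.

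The query changes only through an advance or a rewind. Thus a $\tau$-timely round $k>t_0+\tau$ is correct unless one of these occurred in rounds $k-\tau,\dots,k-1$. It follows that at most $t_0+\tau(S+1)\le t_0+7\tau\Lambda$ timely rounds are wrong. Adding the at most $(\frac12-\sigma)T$ other rounds proves the lemma.
\end{proof}

We can now prove the main result. The output of \texttt{REG} after round $T$ is its next query, $w_{T+1}$. Define
\[
C_\sigma=168\,\sigma^{-3}\ln(8/\sigma).
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:f} hold, and run \texttt{REG} with $\mu=0$ and parameters $N,\sigma$. For every pair $(T,\tau)$ that satisfies Assumption~\ref{ass:delay} and $T\ge C_\sigma(1+\tau)N$, we have
\[
\res(w_{T+1})\le\frac{2LR}N .
\]
If $\Z$ has diameter $D$, then also $\gap(w_{T+1})\le2LRD/N$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:wrong}, the hypothesis of Lemma~\ref{lem:major} holds if
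\[
\sigma T>2KN+112\,KN\tau\,\sigma^{-1}\ln(8/\sigma).
\]
Since $K\le3/(2\sigma)$, this follows from $T\ge C_\sigma(1+\tau)N$. Hence $w_{T+1}=z_N$, and Lemma~\ref{lem:cert} applies with $A_N=N$. The bound on the gap follows from~\eqref{eq:gapres}.
\end{proof}

\textbf{Discussion.} The choice $N=\lceil2LD^2/\epsilon\rceil$ does not depend on the delays or on $T$. For $\epsilon\le LD^2$, it gives gap $\epsilon$ in $O_\sigma((1+\tau)LD^2/\epsilon)$ rounds. If $T$ and $\tau$ are known, as they are for the step-size in~\cite{amh}, then $N=\lfloor T/(C_\sigma(1+\tau))\rfloor\ge1$ gives
\[
\gap(w_{T+1})\le4C_\sigma LD^2\,\frac{1+\tau}T .
\]
Under~\eqref{eq:delay}, Markov's inequality shows that Assumption~\ref{ass:delay} holds with $\sigma=\frac14$ and $\tau=\lfloor4\bar\tau\rfloor$, where $\bar\tau$ is the average delay. So the theorem contains an average-delay bound. It can be much stronger than that bound. If $40\%$ of the rounds replay $\Phi(w_1)$ and the others have no delay, then the maximum delay, the average delay, and the number of outstanding gradients are all $\Theta(T)$. Still, \texttt{REG} needs only $O(1/\epsilon)$ rounds.

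The proof of the residual bound applies to every monotone Lipschitz operator, and in that class its order is optimal. Indeed, \cite[Theorem 1.1]{cs} gives the lower bound $\ell LD/(64(H+2\ell))$ on the worst-case expected residual of any randomized $H$-round algorithm whose responses become available after $\ell$ rounds, on a high-dimensional ball of diameter $D$. Model~\eqref{eq:delay} with $\tau_k=\min\{\tau,k-1\}$ can be simulated there with $\ell=\tau+1$ and $H=T+\ell$, by waiting for the first response.

We have not optimized $C_\sigma$. Also, \texttt{REG} stores $O(N)$ vectors and compares answers exactly. Like~\cite{amh,cs}, we do not treat noise in the timely answers.

\section{Impossibility of Convergence below the Median}
A majority requirement is natural when answers can be fabricated. We now show that it is necessary under~\eqref{eq:delay} as well, where every answer must be a true gradient at a point the algorithm has queried. The argument resembles those for binary search with lies~\cite{rivest}. The additional difficulty is that a misleading answer is available only after the algorithm has visited a point that produces it.

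\begin{theorem}\label{thm:median}
Let $\sigma\in(0,\frac12)$, $T\ge1$, and $\Z=[-1,1]^2$. For every deterministic $T$-round algorithm, there are a convex-concave $f$ with $L=1$ and $\|\Phi\|\le1$, and delays as in~\eqref{eq:delay}, such that at least $(\frac12-\sigma)T$ of the delays are zero and the output has gap at least $\sigma^4/128$.
\end{theorem}
\begin{proof}
By reflection, we may assume that the first query has $x\le0$. Let $M=\lceil3/(2\sigma)\rceil$, so that $4\le M\le2/\sigma$, and let $\delta=1/(2M^2)$. Define $\phi$ by $\phi(0)=0$ and $\phi'(t)=\max\{-\delta,\min\{t,\delta\}\}$. Consider the functions
\[
f_u(x,y)=\phi(x-u),\qquad u\in U=\{(2l-1)\delta:l\in[M^2]\}.
\]
The operator $\Phi_u$ of $f_u$ equals $g^-=(-\delta,0)$ for $x\le u-\delta$, and $g^+=(\delta,0)$ for $x\ge u+\delta$. The intervals $(u-\delta,u+\delta)$ are disjoint. For $b\in[M]$, let $U_b$ consist of the $M$ values $u$ whose intervals lie in $[(b-1)/M,b/M]$.

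First run the algorithm with the constant answer $g^-$. Put $t_0=1$. For $b\in[M]$, let $t_b$ be the first round whose query has $x\ge b/M$, or $T+1$ if there is none. This sequence is nondecreasing, so we can fix $b\in[M]$ with $t_b-t_{b-1}\le T/M$.

Now run the algorithm again. Answer $g^-$ before round $t_b$. From round $t_b$ on, answer whichever of $g^-$ and $g^+$ equals $\Phi_u(w_k)$ for more values $u\in U_b$, breaking ties arbitrarily. For every $u\in U_b$, we have $g^-=\Phi_u(w_1)$, and $g^+=\Phi_u(w_{t_b})$ if $t_b\le T$. So this one transcript obeys~\eqref{eq:delay} for every $u\in U_b$. We take $\tau_k=0$ when $g_k=\Phi_u(w_k)$, and otherwise $\tau_k=k-1$ or $\tau_k=k-t_b$.

There are $T'\ge(1-1/M)T$ rounds outside $[t_{b-1},t_b)$. Before $t_{b-1}$, the answer is correct for all $u\in U_b$. From $t_b$ on, it is correct for at least $(M-1)/2$ of them, since the query lies in at most one interval. For each $u\in U_b$, count the correct answers in these $T'$ rounds. The counts sum to at least $T'(M-1)/2$, and the largest is at most $T'$. So the second largest is at least
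\[
T'\,\frac{M-3}{2(M-1)}\ge T\,\frac{M-3}{2M}\ge\Big(\frac12-\sigma\Big)T .
\]
Thus two distinct values of $u$ have the required number of zero delays, and the output is the same for both. Its $x$-coordinate is at distance at least $\delta$ from one of them. For that value, the gap is at least $\delta^2/2=1/(8M^4)\ge\sigma^4/128$.
\end{proof}

\textbf{Discussion.} With timestamps, one could run~\eqref{eq:chain} on the zero-delay rounds alone and obtain an $O(1/T)$ rate. Without them, Theorems~\ref{thm:main} and~\ref{thm:median} give a dichotomy for deterministic algorithms. A bound on any fixed quantile above the median is as good as a bound on the maximum delay, up to a constant. A bound on a quantile below the median does not even ensure convergence. We leave open the boundary case of exactly one half.

\section{Analysis of Rewinding Extra-Gradient for Strongly Convex-Strongly Concave Functions}
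Lemmas~\ref{lem:cert}--\ref{lem:wrong} allow $\mu>0$, so the same algorithm converges linearly on SC-SC problems, with or without constraints.

\begin{theorem}\label{thm:scsc}
Let Assumption~\ref{ass:f} hold with $\mu>0$, and run \texttt{REG} with this $\mu$ and parameters $N,\sigma$. For every pair $(T,\tau)$ that satisfies Assumption~\ref{ass:delay} and $T\ge C_\sigma(1+\tau)N$, we have
\[
\|w_{T+1}-z^*\|\le\frac{2R}{(1+2\mu/L)^{N/2}-1}.
\]
\end{theorem}
\begin{proof}
As in Theorem~\ref{thm:main}, $w_{T+1}=z_N$ and Lemma~\ref{lem:cert} applies. Now $A_N=L(\rho^N-1)/(2\mu)$, so the lemma gives $\|z_N-z^*\|\le2R(1+\rho^{N/2})/(\rho^N-1)=2R/(\rho^{N/2}-1)$.
\end{proof}

\textbf{Discussion.} Let $\kappa=L/\mu$. Since $\ln\rho\ge1/\kappa$, the choice $N=\lceil2\kappa\ln(1+2R/\epsilon)\rceil$ gives distance at most $\epsilon$. For $\epsilon\le R/2$, this takes $O_\sigma((1+\tau)\kappa\log(R/\epsilon))$ rounds. For comparison, \cite[Theorem 3]{amh} gives $O(\tau_{\max}^3L^6\mu^{-4}\log(R/\epsilon))$ rounds for delayed gradient descent-ascent.

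Theorem~\ref{thm:median} does not extend to this class. Here $\Phi$ is injective, so under~\eqref{eq:delay} one can evaluate each new query by repeating it until an unseen value arrives. That rule fails when coordinates are delayed separately or some answers are corrupted. Theorem~\ref{thm:scsc} covers both situations.

\begin{thebibliography}{99}
\bibitem{amh} A.~Adibi, A.~Mitra, and H.~Hassani, ``Min-max optimization under delays,'' in \emph{American Control Conference}, 2024. arXiv:2307.06886.

\bibitem{cs} Y.~Censor and Y.~Shehu, ``Minimax round complexity of delayed first-order methods for monotone variational inequalities,'' arXiv:2612.09460, 2026.

\bibitem{esposito} E.~Esposito, A.~Jacobsen, H.~Qiu, A.~Ryabchenko, and M.~Zhang, ``Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents,'' arXiv:2611.07773, 2026.

\bibitem{nt} N.~Nguyen-Trung and Q.~Tran-Dinh, ``An accelerated fixed-point-based framework with stale-memory oracles for asynchronous algorithms,'' arXiv:2512.13547, 2025.

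\bibitem{faa} Y.~Fujimoto, K.~Abe, and K.~Ariu, ``Linear convergence in games with delayed feedback via extra prediction,'' arXiv:2602.17486, 2026.

\bibitem{cohen} A.~Cohen, A.~Daniely, Y.~Drori, T.~Koren, and M.~Schain, ``Asynchronous stochastic optimization robust to arbitrary delays,'' in \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{attia} A.~Attia, O.~Gaash, and T.~Koren, ``Faster stochastic optimization with arbitrary delays via asynchronous mini-batching,'' arXiv:2408.07503, 2024.

\bibitem{eag} T.~Yoon and E.~K. Ryu, ``Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm,'' in \emph{International Conference on Machine Learning}, 2021.

\bibitem{feg} S.~Lee and D.~Kim, ``Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems,'' in \emph{Advances in Neural Information Processing Systems}, 2021.

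\bibitem{coz} Y.~Cai, A.~Oikonomou, and W.~Zheng, ``Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion,'' in \emph{International Conference on Machine Learning}, 2024.

\bibitem{flock} T.~Yoon and E.~K. Ryu, ``Accelerated minimax algorithms flock together,'' \emph{SIAM Journal on Optimization}, 2025.

\bibitem{bm} R.~S. Boyer and J~S. Moore, ``MJRTY: A fast majority vote algorithm,'' in \emph{Automated Reasoning: Essays in Honor of Woody Bledsoe}. Kluwer, 1991.

\bibitem{frpu} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal, ``Computing with noisy information,'' \emph{SIAM Journal on Computing}, vol.~23, no.~5, 1994.

\bibitem{schulman} L.~J. Schulman, ``Communication on noisy channels: A coding theorem for computation,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 1992.

\bibitem{rivest} R.~L. Rivest, A.~R. Meyer, D.~J. Kleitman, K.~Winklmann, and J.~Spencer, ``Coping with errors in binary search procedures,'' \emph{Journal of Computer and System Sciences}, vol.~20, no.~3, 1980.
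\end{thebibliography}
\end{document}
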